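# Partially Coupled Training over Long Horizons: Linear Overestimation and Its Exact Logarithmic Correction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The coupled estimator (CE) of He and Guo selects an action with one sample set and evaluates it with another that overlaps the first. For a single decision, their coupling ratio η moves the bias between those of the double estimator (DE) and the maximum estimator (ME). This paper asks how much of that control survives H rounds of bootstrapping. For Gaussian tree MDPs with geometrically distributed numbers of actions, we determine the estimate up to an error bounded in H. If all actions are worthless and the mean number of actions is m, the bias, in units of the standard error of one reward, is

$$\frac{\sqrt{1+3\eta}}{1+\eta}\left[\lambda H-\Big(1+\frac{\pi}{\arccos(-2\eta/(1+\eta))}\Big)\frac{\log H}{\lambda}\right]+O(1),\qquad \lambda=\sqrt{2\log m},$$

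for every η ∈ [0,1). Thus DE has the same linear overestimation as ME and removes only a logarithmic term. Every intermediate ratio eventually overestimates more than ME.

## KEYWORDS

Coupled Estimator; Double Q-Learning; Estimation Bias; Branching Random Walk; Brownian Motion in a Wedge

## 1 INTRODUCTION

Value-based reinforcement learning repeatedly estimates the largest of several expected values. ME, used in Q-learning, overestimates it. DE, used in double Q-learning [14], does not. He and Guo [8] connect the two by sharing a fraction η of the samples between two tables. They state that the resulting bias lies between those of DE and ME, and that some η makes it vanish (their Theorems 3.2 and 3.3).

Both statements concern one decision. In a Markov decision process (MDP), the inputs to a decision are outputs of later decisions, at which each table has already selected values for the other. It is therefore unclear what η controls after many backups. We answer this question on random trees.

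The contributions are: (1) the value produced by partially coupled training, up to a bounded error in L¹, for every η < 1, including the batch form of double Q-learning; (2) a logarithmic coefficient that varies continuously with η and is set by the exit exponent of a planar wedge; (3) a method for this non-monotone recursion, based on the conditional independence of the two sample sets given their overlap.

## 2 VALUE ESTIMATION IN TREE MDPS

This section fixes the model, recalls what is known for ME, defines the coupled backup and reviews related work.

### 2.1 Notations and Problem Formulation

The initial state has height H, and states of height 0 are terminal. Every other state independently has N actions, where

$$P(N=i)=m^{-1}(1-1/m)^{i-1},\qquad i\ge1,\quad m>1.$$

Each action leads deterministically to a new state whose height is one lower. There is no discounting. The mean rewards are independent 𝒩(0,τ²), with τ ≥ 0. For each action we observe n rewards with independent 𝒩(0,σ²) noise, σ > 0. If τ = 0, every policy has value zero. Expectations include the tree and the mean rewards. Put λ = √(2 log m).

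### 2.2 The Maximum Estimator

Backward induction with ME returns the largest sum of sample means along a trajectory, $V_H^{ME}$. This is the maximum of a branching random walk. By Aïdékon's theorem [1], the sequence

$$V_H^{ME}-\sqrt{\tau^2+\sigma^2/n}\,\Big(\lambda H-\frac{3}{2\lambda}\log H\Big)\tag{1}$$

converges in law.

### 2.3 The Coupled Estimator

Following [8], divide each action's samples into two sets of size (1+η)n/2 that share ηn samples. Let $r^A,r^B$ be their averages. If action i leads from v to v′, set

$$\begin{aligned}Q^A(v,i)&=r^A(v,i)+Q^B\big(v',\arg\max Q^A(v',\cdot)\big),\\ Q^B(v,i)&=r^B(v,i)+Q^A\big(v',\arg\max Q^B(v',\cdot)\big),\end{aligned}\tag{2}$$

with continuation value zero at terminal states. Updates (18)–(19) of [8] compute exactly these tables if each table replays its samples from the last layer to the first, with step size one over the visit count. For η = 0 they are the updates of double Q-learning. The estimate $V_H^{CE}$ is $Q^A(v,\arg\max Q^B(v,\cdot))$ at the initial state.

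Let s² be the variance of $(r^A+r^B)/2$ and θ the correlation of $r^A$ and $r^B$:

$$s^2=\tau^2+\frac{(1+3\eta)\sigma^2}{(1+\eta)^2n},\qquad \theta=\frac{\tau^2+4\eta\sigma^2/((1+\eta)^2n)}{\tau^2+2\sigma^2/((1+\eta)n)}.$$

### 2.4 Related Analyses

Van Hasselt [15] studies the one-step bias of ME and of cross-validation. Weng et al. [16] compare the asymptotic errors of Q-learning and double Q-learning in a fixed MDP with a unique optimal policy. Ren et al. [11] show that double estimation can create underestimating fixed points. Their model uses a common target and injects fresh errors at each iteration. Dalal et al. [6] quantify the bias of maximizing over the leaves of a search tree. None of these works determines the growth of (2) with the horizon.

The coefficient 3/2 in (1) goes back to Bramson [3]. The general tightness theory of [4] concerns monotone recursions, and (2) is not monotone. The closest analogue I know is the nonlocal Fisher–KPP equation, whose logarithmic delay is obtained in [2] without a comparison principle. The many-to-one formula and exponential tilting used below are standard [12].

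## 3 THE BIAS OF THE COUPLED ESTIMATOR

**Theorem 3.1.** *Let η < 1 and p = π/arccos(−θ) ∈ (1,2]. There is a constant C = C(m,θ) such that, for all H ≥ 1,*

$$\mathbb E\left|V_H^{CE}-s\Big(\lambda H-\frac{1+p}{\lambda}\log H\Big)\right|\le Cs.$$

*Moreover, the two tables have the same greedy trajectory from the initial state with probability at least 1/C.*

**Corollary 3.2.** *Fix m, n, σ and let τ = 0. For all sufficiently large H, no coupling ratio is unbiased, and every ratio in (0,1) has a larger bias than ME.*

*Proof.* Here θ = 2η/(1+η) and s = ρσ/√n, with ρ = √(1+3η)/(1+η). This gives the formula in the abstract. We have ρ = 1 at η = 0 and ρ > 1 on (0,1). Jensen's inequality and an exponential moment bound give $0<\mathbb EV_H^{ME}\le\lambda H\sigma/\sqrt n$. Finally, η = 1 is ME, and only finitely many ratios are available with n samples. □

| η (with τ = 0) | ρ | coefficient of −(ρ/λ) log H |
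|---|---|---|
| 0 (DE) | 1 | 3 |
| 1/3 | 3/(2√2), the maximum | 5/2 |
| η ↑ 1 | tends to 1 | tends to 2 |
| 1 (ME) | 1 | 3/2 |

Tied actions are not needed for linear overestimation. For τ > 0 the true optimal value has mean at most τλH, so the bias is at least (s−τ)λH − O(log H).

**Insights on the coefficients.** A trajectory that looks good in both sample sets passes every cross-check. Among exponentially many trajectories, some look good in both sets almost as well as the best one looks in their average. This gives the linear term. To pass, a trajectory must keep both of its running sums ahead of its rivals, so a planar walk must stay in a wedge of angle arccos(−θ). The probability of doing so and returning to the apex is of order $H^{-1-p}$. For ME the walk is one-dimensional and the corresponding order is $H^{-3/2}$.

## 4 PROOF OF THE BIAS FORMULA

We first describe the recursion along one trajectory and estimate wedge probabilities. We then bound the upper tail by induction on H, and finally the lower tail. Throughout, C and δ are positive constants that depend only on m and θ and may change between lines.

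### 4.1 Backgrounds

Divide rewards by $s\sqrt{2/(1+\theta)}$, so that each action carries a standard normal pair (ξ,ζ) with correlation θ. Write (a,b) for $(Q^A,Q^B)$ at odd heights and for $(Q^B,Q^A)$ at even heights. Since ξ and ζ are exchangeable, (2) becomes

$$(a_i,b_i)=(A(v_i)+\xi_i,\;B(v_i)+\zeta_i),\qquad A(v)=a_{\arg\max b},\quad B(v)=b_{\arg\max a},$$

where the $v_i$ are the children of v. Ties have probability zero. Let $(A_h,B_h)$ denote this pair at height h. Its law is exchangeable. Define

$$c=\sqrt{(1+\theta)\log m},\quad \beta=\frac c{1+\theta},\quad d(h)=\frac{1+p}{2\beta}\log(1+h),\quad t_h=ch-d(h).$$

The first claim of the theorem is equivalent to $\sup_H\mathbb E|A_H-t_H|<\infty$.

**Definition 4.1.** The *spine* is the path from the root that always enters the child with the largest b. A state *agrees* if it is terminal, or if one child maximizes both a and b and that child agrees.

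The root agrees exactly when the two greedy trajectories coincide.

Summing over the possible spines gives the following many-to-one description. Take independent pairs $(\xi_h,\zeta_h)$, with partial sums $(x_h,y_h)$. At each height h, independently take N*−1 *rivals*, where P(N* = i) = iP(N = i)/m. The rivals are independent copies of $(A_{h-1}+\xi,B_{h-1}+\zeta)$. Define a chain $(x_h,Y_h)$, started at (0,0), with tentative value $\tilde Y_h=Y_{h-1}+\zeta_h$:

- The chain dies if a rival has $b>\tilde Y_h$.
- Otherwise, if a rival has $a>x_h$, the chain is *reset*: $Y_h$ is the b-value of the rival with the largest a.
- Otherwise $Y_h=\tilde Y_h$.

The expectation of a functional of the spine equals $m^H$ times its expectation for the chain, restricted to survival. In particular, $m^h$ times the law of the surviving chain at height h is the law of $(A_h,B_h)$. Agreement corresponds to survival without resets. We always have $Y_h\le\tilde Y_h\le y_h$. Raising either coordinate of the starting point preserves survival.

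The probability that no rival falls in a set of probability u is

$$\psi(u)=(1+(m-1)u)^{-2}.$$

We use this formula for all u ≥ 0. Note that $\psi(u)\ge e^{-2(m-1)u}$ and that ψ ≥ m⁻² on [0,1]. With κ² = 2(m−1)²/m⁶, the mean value theorem gives

$$\psi(q+r)\ge\psi(q)\psi(r)+\kappa^2qr,\qquad q,r\in[0,1].\tag{3}$$

Let $u_h(x)=P(A_{h-1}+\xi>x)$. Given the walks,

$$P(\text{survival})\le\prod_h\psi(u_h(y_h)),\qquad P(\text{survival, no reset})\ge\prod_h\psi\big(u_h(x_h)+u_h(y_h)\big).\tag{4}$$

Let W be a planar Brownian motion with unit variances and correlation θ, and let $\underline W$ be its smaller coordinate. Since $\mathbb Ee^{\beta(\xi+\zeta)}=m$ and βc = log m, exponential tilting gives

$$m^h\,\mathbb E[F]=(1+h)^{1+p}\,\tilde{\mathbb E}\big[e^{-\beta(x_h+y_h-2t_h)}F\big]\tag{5}$$

for functionals F ≥ 0 of the first h steps. Under $\tilde{\mathbb E}$, we have $(x_i,y_i)=(ci,ci)+W_i$.

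The walks x and y are independent and identically distributed given their common Gaussian component. For vector-valued functionals F, G with nonnegative entries, conditioning and Cauchy–Schwarz therefore give

$$\big(\mathbb E\langle F(y),G(x)\rangle\big)^2\le\mathbb E\langle F(x),F(y)\rangle\;\mathbb E\langle G(x),G(y)\rangle.\tag{6}$$

**Lemma 4.2.** *For all h and z, $P(A_h>ch+z)\le e^{-\beta z}$. Hence $u_h(x)\le Ce^{-\beta(x-ch)}$.*

*Proof.* Apply (4), and then (6) with $F(y)=\prod_i\psi(u_i(y_i))$ and $G(x)=1\{x_h>ch+z\}$. By (3) and (4), $m^h\mathbb E[F(x)F(y)]\le P(\text{root agrees})\le1$. By (5), $m^h\mathbb E[G(x)G(y)]\le e^{-2\beta z}$. □

### 4.2 Survival in a Wedge

We use three published facts.

- A linear map turns W into standard Brownian motion and a quadrant into a wedge of angle arccos(−θ). Hence $P(\underline W\ge-1\text{ on }[0,T])$ lies between constant multiples of $T^{-p/2}$ for T ≥ 1 [13, 5].
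- Increasing events of a Gaussian vector with nonnegative covariances are positively correlated [9].
- The Gaussian measure of a section of a convex set is log-concave in the sectioning parameter [10].

The last two facts extend to paths by discretization.

**Lemma 4.3.** *For T, r ≥ 1:*

*(a) $P(\underline W_t\ge2t^{1/3}-C\text{ for }t\le T)\ge\delta T^{-p/2}$.*

*(b) $P(\underline W_t\ge-r-4t^{1/3}\text{ for }t\le T)\le Cr^pT^{-p/2}$.*

*(c) Let L ≥ 1 be an integer, and let 𝒢 ⊂ ℤ meet every interval of length L in [0,T]. Let J count the h ∈ 𝒢 ∩ [0,T] with $\underline W_h\le-L-h^{1/3}$. For γ ∈ (0,1), $\mathbb E(1-\gamma)^J\le C_\gamma L^6T^{-p/2}$.*

*Proof.* The function $\Phi(\varphi)=\log P(\underline W_t\ge\varphi(t)-1\text{ for }t\le T)$ is concave in φ. Positive correlation gives

$$P(\underline W\ge-1\text{ on }[0,r^2],\ \underline W_{r^2}\ge r)\ge\delta r^{-p}.\tag{7}$$

Put $\varphi_i=2^{i/2}1\{t\ge2^i\}$ for i ≥ 0. By (7) and the Markov property, $\Phi(\varphi_i)\ge\Phi(0)-C(i+1)$. Let φ be the convex combination of the $\varphi_i$ with weights proportional to $2^{-i/12}$. Then Φ(φ) ≥ Φ(0) − C. Also $\varphi(t)\ge\delta t^{5/12}$ for t ≥ 1, so $\varphi(t)\ge4t^{1/3}-C_0$ for all t and some constant C₀. This proves (a).

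Concavity also gives Φ(−φ) ≤ 2Φ(0) − Φ(φ) ≤ Φ(0) + C. Consider the event (7), with r + C₀ in place of r, followed by the event in (b) for the subsequent increments. On this event $\underline W\ge-1-\varphi$ on [0,T]. This proves (b).

For (c), assume T ≥ 8L³, since otherwise the bound is trivial. Call an integer i ∈ (L³,T/2] a *dip* if $\underline W_t<-4i^{1/3}$ for some t ∈ [i−1,i]. Let I be the last dip, or L³ if there is none.

Suppose i is a dip. One possibility is that a coordinate oscillates by more than $i^{1/3}$ on [i−1, i+√i], which has probability at most $Ce^{-\delta i^{1/6}}$. Otherwise, at least $i^{1/6}/2-1$ heights up to 2i are counted by J. Let $J_i$ be the count up to time 2i. It follows that $(1-\gamma)^{J_i}1\{i\text{ is a dip}\}$ has L² norm at most $Ce^{-\delta i^{1/6}}$, with δ depending also on γ.

On {I = i} we have $\underline W_t\ge-4(t+1)^{1/3}$ on [2i,⌊T/2⌋]. By (b), this has conditional probability at most $C(i+|W_{2i}|)^pT^{-p/2}$ given the path up to time 2i. That bound is trivial if i > T/8. Cauchy–Schwarz and summation over i give $C_\gamma L^{3p}T^{-p/2}$, and p ≤ 2. □

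### 4.3 Agreement and Competition

Let α ∈ (0,β), to be fixed after Lemma 4.5, and put $M_h=\mathbb Ee^{\alpha(A_h-t_h)}$. For K ≥ 1, consider the induction hypothesis

$$M_h\le e^{\alpha K}\quad\text{for all }h<H.\tag{8}$$

It implies

$$u_h(x)\le Ce^{-\alpha(x-t_h-K)},\qquad h\le H.\tag{9}$$

Until Section 4.5, constants may depend on α but not on K.

**Lemma 4.4.** *Assume (8), and let 8K³ ≤ j ≤ H. A state of height j agrees and has $(A_j,B_j)\in[t_j+K,t_j+K+1]^2$ with probability at least $\delta e^{-2\beta K}$.*

*Proof.* Use (4) and (5), and condition on the endpoint $(t_j+z_1,t_j+z_2)$, where $z_1,z_2\in[K,K+1]$. Its tilted density is at least δ/j. Conditionally,

$$x_h=ch+W^\circ_{h,1}+(h/j)(z_1-d(j)),$$

and similarly for y. Here W° is a Brownian bridge from 0 to 0 of duration j.

On [0,j/2], write $W^\circ_t=(1-t/j)W_{tj/(j-t)}$. Lemma 4.3(a) shows that $\underline W^\circ_t\ge t^{1/3}-C$ on this interval with probability at least $\delta j^{-p/2}$. The bridge is reversible and has nonnegative covariances. Thus, with probability at least $\delta j^{-p}$,

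$$\underline W^\circ_h\ge\min(h,j-h)^{1/3}-C\quad\text{for all }h\le j.$$

Concavity gives (h/j)d(j) ≤ d(h). On this event, for h ≤ j/2,

$$x_h-ch\ge h^{1/3}-C-d(h).$$

For h = j − i > j/2, using $K\le j^{1/3}/2$,

$$x_h-t_h-K\ge i^{1/3}-C-iK/j\ge i^{1/3}/2-C.$$

The same bounds hold for y. Apply Lemma 4.2 in the first range and (9) in the second. We get $\sum_h(u_h(x_h)+u_h(y_h))\le C$, so the second product in (4) is at least δ. The factor $(1+j)^{1+p}$ in (5) cancels $j^{-1}j^{-p}$. □

Agreeing trajectories would multiply without bound if they met no competition. The next lemma makes this quantitative.

**Lemma 4.5.** *There are q\*, δ₀ ∈ (0,1), depending only on m, and a constant C₁ with the following property. Assume (8), 8K³ ≤ j ≤ H and k ≥ ℓ := ⌈C₁K⌉. Put $q_h=u_h(t_j-1)$. Then some h ∈ (j,j+k] has $q_h\ge q_*$, and*

$$\prod_{h=j+1}^{j+k}\psi(q_h)\le m^{-k/2}e^{-4\delta_0k}.\tag{10}$$

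*Proof.* Start from the event in Lemma 4.4. With probability at least δ/k, both untilted walks stay above $t_j-1$ for k more steps. The probability of agreement at height j+k is at most one, so (4) gives

$$m^k\prod_h\psi(2q_h)\le Cke^{2\beta K}\le e^{\epsilon'k}.$$

Here ε′ > 0 can be prescribed by taking C₁ large.

Choose q\* with $\psi(2q_*)\ge m^{-1/4}$, and take ε′ ≤ (log m)/4. Since ψ(2q_h) ≥ ψ(2), at least δ′k heights have $q_h\ge q_*$, where δ′ = log m/(2 log(1/ψ(2))). By (3), ψ(2q) ≥ ψ(q)²(1+κ²q²). Consequently

$$\prod_h\psi(q_h)^2\le m^{-k}e^{\epsilon'k}(1+\kappa^2q_*^2)^{-\delta'k}.$$

Taking ε′ small enough proves (10). □

We have $m\,\mathbb Ee^{\beta(\xi-c)}=e^{\beta^2/2}\le\sqrt m$. We can therefore fix α < β such that

$$m\,\mathbb Ee^{\alpha(\xi-c)}\le\sqrt m\,e^{\delta_0}.\tag{11}$$

### 4.4 The Upper Tail

**Theorem 4.6.** *For every sufficiently large K, $M_H\le e^{\alpha K}$ for all H.*

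*Proof.* Lemma 4.2 gives $M_H\le C(1+H)^{3/2}$. For large K this settles all H ≤ K¹⁰. Let H > K¹⁰ and assume (8). Put k = ℓ, j = H − k and w = C₂k, with C₂ a large constant. We split according to the spine's value $Y_j$. Note that $t_H-t_j\ge ck-C$.

*Step 1: $Y_j<t_j-w$.* Suppose all partial sums of $\zeta_{j+1},\dots,\zeta_H$ are at most w − 1. Then $\tilde Y_h\le t_j-1$ on (j,H], so the probability of surviving these heights is bounded by (10). The complementary event has probability at most $2e^{-(w-1)^2/(2k)}$. Use (11) in the first case and Cauchy–Schwarz in the second. For C₂ large,

$$\mathbb E\big[e^{\alpha(A_H-t_H)};Y_j<t_j-w\big]\le CM_je^{-\delta_0k}\le\tfrac12e^{\alpha K}.\tag{12}$$

*Step 2: a weight for resets.* Put $G(x)=e^{\alpha(x-t_H)}1\{x>t_H\}$. It remains to bound

$$E_0=\mathbb E[G(A_H);Y_j\ge t_j-w].$$

Fix ε ∈ (0,α/2), independent of K, so small that

$$\epsilon\big(w+k\alpha^{-1}\log m+K\big)\le\alpha K/2.\tag{13}$$

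Suppose $u_h(x_h)\ge q_*$. A rival's b-value has density at most one. So, with probability at least P(N\* = 2)q\*/2, there is exactly one rival, it has $a>x_h$, and $|b-\tilde Y_h|\ge q_*/4$. The chain then dies or falls by at least q\*/4. Set

$$\gamma_0=P(N^*=2)\,\frac{q_*}2\,\big(1-e^{-\epsilon q_*/4}\big).$$

Given $(x_h,\tilde Y_h)$, the expectation of $1\{\text{survive}\}e^{\epsilon(Y_h-\tilde Y_h)}$ is thus at most $\omega_h(x_h,\tilde Y_h)$, where

$$\omega_h(x,y)=\begin{cases}\min\{\psi(u_h(y)),1-\gamma_0\},&u_h(x)\ge q_*,\\ \psi(u_h(y)),&\text{otherwise}.\end{cases}$$

This weight increases in y, and $\tilde Y_h\le y_h$. Iterating conditionally on the walks gives

$$E_0\le e^{\epsilon w}m^H\,\mathbb E\Big[G(x_H)e^{\epsilon(y_j-t_j)}\prod_{h\le j}\omega_h(x_h,y_h)\prod_{j<h\le H}\psi(u_h(y_h))\Big].\tag{14}$$

*Step 3: factorization.* Put r₀ = γ₀/(4(m−1)), D = 1/(κr₀) and γ = min{γ₀/2, 1/(1+D²)}. Define vectors in ℝ² by

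$$f_h(y)=\big(\psi(u_h(y)),\kappa u_h(y)\big),\qquad g_h(x)=\begin{cases}(1-\gamma,D\gamma),&h\le j,\ u_h(x)\ge q_*,\\(1,0),&\text{otherwise}.\end{cases}$$

They have three properties.

1. The product ⟨f_h(y),g_h(x)⟩ is at least the weight of height h in (14). Only the first case of g_h needs checking. With r = u_h(y), the inner product is (1−γ)ψ(r) + γr/r₀. This is at least ψ(r) if r ≥ r₀, and at least (1−γ₀/2)² ≥ 1−γ₀ otherwise.
2. By (3), ⟨f_h(x),f_h(y)⟩ ≤ ψ(u_h(x)+u_h(y)).
3. We have ⟨g_h(x),g_h(y)⟩ ≤ 1. It is at most 1−γ if h ≤ j and u_h(min(x,y)) ≥ q\*, because (1−γ)² + D²γ² ≤ 1−γ.

Apply (6) to the tensor products of these vectors over h, multiplied by the two scalar factors in (14). We obtain $E_0\le e^{\epsilon w}\sqrt{E_1E_2}$, where

$$E_1=m^H\,\mathbb E\Big[e^{\epsilon(x_j+y_j-2t_j)}\prod_{h\le H}\psi(u_h(x_h)+u_h(y_h))\Big],\qquad E_2=m^H\,\mathbb E\big[G(x_H)G(y_H)(1-\gamma)^J\big].$$

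Here J counts the heights h ≤ j with $u_h(\min(x_h,y_h))\ge q_*$.

*Step 4: the factor E₁.* By (4), the measure $m^H\prod_h\psi(u_h(x_h)+u_h(y_h))\,dP$ has mass at most one. Its marginal at height j is at most $m^k$ times the law of $(A_j,B_j)$. Hölder's inequality and exchangeability give

$$E_1\le\big(m^k\,\mathbb Ee^{\alpha(A_j+B_j-2t_j)/2}\big)^{2\epsilon/\alpha}\le(m^kM_j)^{2\epsilon/\alpha}.$$

By (13), $e^{\epsilon w}\sqrt{E_1}\le e^{\alpha K/2}$.

*Step 5: the factor E₂.* Let $\mathcal G=\{h\le j:u_h(t_h-c\ell-1)\ge q_*\}$. By Lemma 4.5, 𝒢 meets (i,i+ℓ] for every integer i ∈ [8K³, j−ℓ]. Hence there is an integer L ≤ CK³ such that 𝒢 meets every interval of length L in [0,H]. We may also require $d(h)+c\ell+1\le L+h^{1/3}$ for all h.

Apply (5), and restrict $(x_H-t_H,y_H-t_H)$ to the unit square with lower corner z ∈ ℕ². Write |z| = z₁+z₂. Since d is increasing, J ≥ J′ + J″ on this event, where

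- J′ counts the h ≤ H/3 in 𝒢 with $\underline W_h\le-L-h^{1/3}$;
- J″ counts the i ≤ H/3 with H−i ∈ 𝒢 for which a coordinate of $W_{H-i}-W_H$ is at most $-L-|z|-1-i^{1/3}$.

The increments of W over the first, middle and last thirds are independent. The total middle increment has density at most C/H. Lemma 4.3(c), applied to the first third and to the reversed last third, gives

$$E_2\le CH^{1+p}\sum_{z\in\mathbb N^2}e^{-(\beta-\alpha)|z|}\cdot\frac{L^6}{H^{p/2}}\cdot\frac1H\cdot\frac{(L+|z|+1)^6}{H^{p/2}}\le CK^{36}.$$

Combining this with (12) yields

$$M_H\le1+\tfrac12e^{\alpha K}+CK^{18}e^{\alpha K/2}\le e^{\alpha K}$$

for large K. This closes the induction. □

### 4.5 The Lower Tail

Fix K as in Theorem 4.6, so large that $t_h$ increases for h ≥ 8K³. Constants may now depend on K, and Lemmas 4.4 and 4.5 hold at all heights j ≥ 8K³. By (9), we can choose K₀ > 0 with

$$2(m-1)u_h(t_h+K_0)\le\delta_0m^{-2}\quad\text{for all }h.\tag{15}$$

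Call a height h *low* if the spine has $\max(x_h,Y_h)\le t_h+K_0$. Let Z be the number of low heights.

**Lemma 4.7.** *𝔼Z ≤ C, uniformly in H.*

*Proof.* Let $R_h(x,y)$ be $m^{H-h}$ times the probability that the chain started from (x,y) at height h survives to H. This function increases in both coordinates. For an event 𝓔 concerning a subtree of height h, the spine's subtree satisfies 𝓔 with probability $\mathbb E[R_h(A_h,B_h);\mathcal E]$. Therefore

$$P(h\text{ is low})\le R_h^*:=R_h(t_h+K_0,t_h+K_0).$$

Call a state *split* if it has exactly two children, both agree, and different children maximize a and b. For h ≥ 8K³+1, a state of height h is split with both values above $t_h+K_0$ with probability at least δ. Indeed, put both children in the event of Lemma 4.4. Then put one reward pair in $(K_0+c,K_0+c)+[3,4]\times[0,1]$ and the other in its mirror image.

The spine therefore has a split state at height h with probability at least $\delta R_h^*$. It contains at most one split state, because a split state does not agree and every spine state below it does. Hence $\sum_{h\ge8K^3+1}R_h^*\le1/\delta$. The remaining heights contribute at most 8K³+2. □

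**Lemma 4.8.** *There are C₃ and δ₁ > 0 such that, for all H and k ≥ ℓ,*

$$P(A_H\le t_H-C_3k,\ Z\le\delta_1k)\le Ce^{-\delta_0k}.$$

*Proof.* Put j = H − k. If j < max(8K³,H/2), then H ≤ Ck. In this case $m^HP(x_H\le t_H-C_3k)\le e^{-k}$ for large C₃, which suffices.

Otherwise, discard the event that $\xi_{h+1}+\dots+\xi_H\le-(C_3-c-1)k$ for some h ∈ [j,H). For large C₃, its probability on the spine is at most $m^kke^{-(C_3-c-1)^2k/2}\le e^{-k}$. On the remaining event, $x_h\le t_j-1$ throughout [j,H].

A height h ∈ (j,H] that is not low must then have $Y_h>t_h+K_0$. If there is no reset at h, no rival has $a>t_j-1$. If there is a reset, some rival has $b>t_h+K_0$. Let $F_h$ be the union of these two events about the rivals. There are 2(m−1) rivals on average, so (15) gives

$$P(F_h)\le\psi(q_h)+\delta_0m^{-2}\le\psi(q_h)e^{\delta_0}.$$

The $F_h$ are independent of one another, of the increments, and of the chain up to height j.

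Fix the set S of low heights in (j,H], with |S| ≤ δ₁k < k. Let i ≥ H − δ₁k be the last height outside S. Then

$$t_i<Y_i\le Y_j+\zeta_{j+1}+\dots+\zeta_i.$$

Markov's inequality, (10) and (11) bound the probability associated with S by

$$CM_j\,m^{H-i}\big(\sqrt m\,e^{\delta_0}\big)^{i-j}\prod_{h\in(j,H]\setminus S}P(F_h)\le Cm^{3\delta_1k}e^{-2\delta_0k}.$$

There are at most $(e/\delta_1)^{\delta_1k}$ choices of S. Taking δ₁ small completes the proof. □

**Proof of Theorem 3.1.** Theorem 4.6 gives $\mathbb E(A_H-t_H)_+\le C$. Lemmas 4.7 and 4.8 give

$$\mathbb E(t_H-A_H)_+\le C_3\ell+C_3\sum_{k\ge\ell}\big[P(Z>\delta_1k)+Ce^{-\delta_0k}\big]\le C.$$

Undoing the normalization gives the first claim. For H ≥ 8K³, the second claim follows from Lemma 4.4. For smaller H, it follows because the tree is a single path with probability $m^{-H}$. □

## 5 AN ILLUSTRATIVE EXAMPLE

The first step of the mechanism can be computed by hand. Take η = τ = 0 and a state with two terminal actions. Write $\bar\xi,\bar\zeta$ for the averages of their normalized rewards and Δξ, Δζ for the differences. Then

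$$A=\bar\xi+S|\Delta\xi|/2,\qquad B=\bar\zeta+S|\Delta\zeta|/2,\qquad S=\operatorname{sign}(\Delta\xi\,\Delta\zeta).$$

Both outputs are unbiased. However, they share the sign S, and their correlation is 𝔼|Δξ|·𝔼|Δζ|/4 = 1/π. One backup has coupled two tables whose samples were disjoint.

Now give a parent two such children. Its bias is $\mathbb E[\Delta a\,\operatorname{sign}(\Delta b)]/2$. Given the children's signs, Δa and Δb are independent and identically distributed. They are symmetric if the signs coincide. Otherwise each is a centered Gaussian plus a term whose sign is the same for both. The bias is therefore strictly positive already at H = 2.

By contrast, one could choose an entire trajectory using ME on the first sample set and read its return from the second. For η = 0 this never has positive bias. The overestimation comes from exchanging the roles of the sets at every state.

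## 6 CONCLUSION AND FUTURE WORKS

On the trees considered here, the coupling ratio does not interpolate between underestimation and overestimation at long horizons. It enters the linear term only through the variance of the averaged tables, and it enters the logarithmic term through the angle of a wedge.

The result concerns the batch form of updates (18)–(19) of [8], with Gaussian rewards and deterministic transitions. It does not cover their averaged target (20)–(21) or online learning with a constant step size. The proof relies on geometric branching through inequality (3), which fails for a fixed number of actions. I expect the same formula in that case, but have not proved it.
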